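\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{thmtools}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\sub}{\subseteq}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Interval}{\mathrm{Interval}}
\newcommand{\Dominance}{\mathrm{Dominance}}

\newtheorem{theorem}{Theorem}[section]
\declaretheorem[style=definition,sibling=theorem,qed=$\blacksquare$]{definition}
\declaretheorem[style=definition,sibling=theorem,qed=$\blacksquare$,name=Example]{example}

\begin{document}

\title{Electing a committee with tree-like dominance constraints: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of choosing the best committee of $k$ out of $m$
candidates, when each group of candidates has bounds on its number of seats and
some groups must receive at least as many seats as others. Ianovski showed that
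this can be done in polynomial time if the groups are disjoint, the comparisons
between groups are tree-like, and committees are ranked by a polynomial-time weak
order satisfying fixed-cardinality responsiveness. We give a short proof of this
theorem. Replacing each inequality between seat counts by an inclusion between
sets of ranks preserves the optimum, and leaves a problem that is solved by one
recurrence along a list of the candidates. The algorithm makes $O(m\log m+mk)$
comparisons of committees.
\end{abstract}

\section{Introduction}

A works council may be required to seat no fewer workers than managers. Such a
rule is awkward to optimise under, because it speaks only of totals: whether one
more manager can be seated depends on how many workers and managers have been
chosen so far. Life would be easier if each manager were paired with a particular
worker, and could be seated only if that worker is.

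The second rule is stricter than the first, and with a careless pairing it could
exclude all the best committees. In this paper we observe that, for responsive
rankings of committees, nothing is lost if we pair the best manager with the best
worker, the second best with the second best, and so on. This observation leads to
a short proof of the main theorem of \citet{Ianovski2022}.

\subsection{Related work}

Elections with bounds on the representation of each group are studied by
\citet{Bredereck2018} and \citet{Celis2018}. Constraints that compare two groups,
called \emph{dominance constraints}, were introduced by \citet{Ianovski2022}. He
shows that they make the problem $\NP$-hard even for disjoint groups and additive
scores, and proves the positive result for tree-like constraints that is restated
below as Theorem~\ref{thm:main}.\footnote{Our numbering and our description of
his proof follow the arXiv version of May 2020.}

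His proof, the only earlier one we know of, is modelled on partial-order knapsack.
It contracts the cliques of the dominance graph and runs a dynamic program up the
resulting tree, with three families of tables indexed by a committee size and a
cap on the seats given to the root. Interval constraints need a further reduction,
which propagates bounds up and down the tree, deletes candidates, and constructs a
new order on committees that must be shown to be responsive in turn.

We borrow from that paper the connection with knapsack, the exchange of a
candidate for a better one in the same group, and the notion of an obligatory
candidate. Two other ingredients are classical. Scanning a tree in depth-first
order, and either taking an item or skipping its whole subtree, is the approach to
tree knapsack of \citet{Johnson1983} and \citet{Cho1997}. Splitting an integer
variable into unit increments is standard in separable convex optimisation
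\citep{Hochbaum1990}, and \citet{Hochbaum2003} treat order constraints one
threshold at a time; our first step is an ordinal counterpart of these ideas. No
result of these papers is assumed in the proof.

\subsection{Our contribution}

We prove Ianovski's theorem under its original hypotheses, by turning the analogy
with knapsack into a reduction in which the items are the candidates themselves.
After this reduction there is no need to count the seats of any group. One table,
indexed by a position in a list and a committee size, is enough. Interval
constraints merely remove options from its recurrence, the order on committees is
never modified, and dominance graphs with cycles or several roots need no separate
treatment. As a by-product, the table is filled with $O(mk)$ comparisons, where
the original analysis allows on the order of $mk^3$.

\section{Preliminaries}

\subsection{Ranking committees}

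Let $C$ be a set of $m$ candidates, of whom $k$ are to be elected,
$1\leq k\leq m$. We call any subset of $C$ a \emph{committee}, and write
$[a]=\set{1,\dots,a}$, with $[0]=\emptyset$. The voters enter the problem only
through a weak order (a complete and transitive relation) $\succeq$ on $2^C$.

\begin{definition}
The order $\succeq$ satisfies \emph{fixed-cardinality responsiveness} if
\[
X\succeq Y\quad\text{implies}\quad X\cup Z\succeq Y\cup Z
\]
for all committees $X,Y$ of equal size and all $Z$ disjoint from both.
\end{definition}

We will say \emph{responsiveness} for short.\footnote{\citet{Ianovski2022}, who
attributes the axiom to Kurihara, denotes the common size of $X$ and $Y$ by $k$.
That size is arbitrary: his proof, like ours, applies the axiom to parts of a
committee.} Ranking committees by the total score of their members is one example;
leximax and leximin are others.

\subsection{Constraining committees}

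Groups are given by a family $\Lambda$ of \emph{labels}, each a subset of $C$. For
labels $\lambda,\mu$ and integers $p,q\geq0$, a committee $X$ may be subjected to:
\begin{itemize}
\item $\Interval(p,q,\lambda)$, which demands $p\leq|X\cap\lambda|\leq q$;
\item $\Dominance(\lambda,\mu)$, which demands $|X\cap\lambda|\geq|X\cap\mu|$.
\end{itemize}
A committee is \emph{acceptable} if it meets all the given constraints.

\begin{definition}
In the \emph{constrained winner election} problem we are given $C$, $k$,
$\Lambda$, a list of constraints, and an oracle for $\succeq$. We must return a
$\succeq$-best acceptable committee of size $k$, or report that there is none.
\end{definition}

\section{Disjoint labels and ranks}

The theorem concerns dominance constraints of the following shape.

\begin{definition}
Write $\lambda\dom\mu$, and say that $\lambda$ \emph{dominates} $\mu$, if
$\lambda=\mu$ or a chain of dominance constraints leads from $\lambda$ to $\mu$.
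The \emph{dominance graph} $(\Lambda,\dom)$ is \emph{tree-like} if, whenever two
labels dominate a common label, one of the two dominates the other.
\end{definition}

Note that distinct labels may dominate each other, and that the graph need not be
connected.

\begin{theorem}[{\citealp[Theorem 3.3]{Ianovski2022}}]\label{thm:main}
The constrained winner election problem can be solved in polynomial time provided
that:
\begin{enumerate}
\item $\succeq$ satisfies fixed-cardinality responsiveness,
\item queries to $\succeq$ are answered in polynomial time,
\item the labels are pairwise disjoint, and
\item the dominance graph is tree-like.
\end{enumerate}
\end{theorem}

The first step of the proof replaces the constraints by stricter ones with the
same optimum. The second optimises under the stricter constraints.

\begin{proof}[Step 1: from numbers to sets]
Put any unlabelled candidates into one new label. We may assume that
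$p\leq|\lambda|$ in every $\Interval(p,q,\lambda)$, since otherwise no committee
is acceptable.

Sort each label $\lambda$ from best to worst as $\lambda(1),\lambda(2),\dots$,
comparing singletons with $\succeq$ and breaking ties arbitrarily. Call $t$ the
\emph{rank} of $\lambda(t)$, and let $X_\lambda=\set{t:\lambda(t)\in X}$ be the
set of ranks that $X$ elects from $\lambda$. Now replace each inequality by an
inclusion:
\[
\begin{array}{lccc}
\Interval(p,q,\lambda):& p\leq|X_\lambda|\leq q &\text{ becomes }&
   [p]\sub X_\lambda\sub[q],\\[2pt]
\Dominance(\lambda,\mu):& |X_\lambda|\geq|X_\mu| &\text{ becomes }&
   X_\lambda\supseteq X_\mu.
\end{array}
\]
Call $X$ \emph{aligned} if it satisfies all these inclusions. Taking
cardinalities, we see that every aligned committee is acceptable.

Conversely, given an acceptable $Y$, let $X$ consist of the first $|Y_\lambda|$
candidates of each label $\lambda$. Then $|X|=|Y|$, and $X$ is aligned because
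$a\leq b$ implies $[a]\sub[b]$. We can turn $Y$ into $X$ by repeatedly swapping a
member for a non-member of the same label and smaller rank. By responsiveness no
such swap makes the committee worse, so $X\succeq Y$.

It therefore suffices to find a best aligned committee of size $k$, or to
determine that there is none.
\end{proof}

\begin{proof}[Step 2: scanning the candidates]
Let us read the inclusions one candidate at a time. We say that $\lambda(t)$
\begin{itemize}
\item is \emph{obligatory} if $t\leq p$ for some $\Interval(p,q,\lambda)$;
\item is \emph{barred} if $t>q$ for some $\Interval(p,q,\lambda)$, or $t>|\nu|$
      for some $\nu\dom\lambda$;
\item has as its \emph{block} the set of all candidates of rank $t$ in the labels
      dominated by $\lambda$. This includes $\lambda(t)$ itself.
\end{itemize}
Then:
\begin{quote}
$(*)$\quad $X$ is aligned if and only if it contains every obligatory candidate
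and no barred one, and $C\setminus X$ is a union of blocks.
\end{quote}
Indeed, if $X$ is aligned then $X_\lambda\supseteq X_\mu$ whenever
$\lambda\dom\mu$. So $X$ contains the obligatory candidates, omits the barred
ones, and omits the whole block of any candidate it omits. For the converse, the
interval inclusions are immediate, so suppose $\lambda\dom\mu$ and $\mu(t)\in X$.
As $\mu(t)$ is not barred, $\lambda(t)$ exists. Every block containing
$\lambda(t)$ also contains $\mu(t)$, so none lies in $C\setminus X$, and hence
$\lambda(t)\in X$.

Any two blocks are nested or disjoint. For if the blocks of $\lambda(t)$ and
$\mu(t')$ meet, then $t=t'$ and $\lambda,\mu$ dominate a common label; since the
graph is tree-like one of them dominates the other, and its block contains the
other's. The distinct blocks thus form a forest under inclusion. Attach each
candidate as a leaf to the smallest block containing it, and number the candidates
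$c_1,\dots,c_m$ in depth-first order. Every block is now a run of consecutive
candidates.

Draw the following arcs on the vertices $0,1,\dots,m$, allowing parallel arcs:
\begin{itemize}
\item a \emph{step} $i-1\to i$, which elects $\set{c_i}$, for every $c_i$ that is
      not barred;
\item a \emph{jump} $j\to i$, which elects $\emptyset$, for every block
      $\set{c_{j+1},\dots,c_i}$ with no obligatory member.
\end{itemize}
A path elects the union of the sets elected by its arcs. A path from $0$ to $m$
either steps or jumps over each candidate, so by $(*)$ it elects an aligned
committee. Every aligned $X$ arises in this way: the maximal blocks inside
$C\setminus X$ partition $C\setminus X$, and we can jump over these and step over
the members of $X$.

It remains to find a best path with $k$ steps. For $0\leq s\leq k$, the entry
$M[i,s]$ will hold a best committee of size $s$ elected by a path from $0$ to $i$,
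and will be undefined if there is none. For $i=0$ the only defined entry is
$M[0,0]=\emptyset$. For $i=1,\dots,m$ put
\[
M[i,s]=\max_{\succeq}\bigl\{\,M[j,s-|Z|]\cup Z\;:\;
        \text{an arc $j\to i$ elects $Z$}\,\bigr\},
\]
where only defined entries are used, and $M[i,s]$ is left undefined if there are
no terms. We return $M[m,k]$, or report that there is no solution if it is
undefined.

The ranks, blocks and arcs are constructed in polynomial time, with $O(m\log m)$
queries for the sorting. There are at most $m$ steps and $m$ jumps, and each
supplies at most one term for each $s$. So the table too is filled in polynomial
time, with $O(mk)$ queries.

Correctness follows by induction on $i$. Every term in the maximum has size $s$
and is elected by a path from $0$ to $i$. Conversely, take any such path electing
$s$ candidates. Say its last arc $j\to i$ elects $Z$, and the earlier arcs elect
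$Y$. By induction $M[j,|Y|]$ is defined and $M[j,|Y|]\succeq Y$. These two sets
have equal size and lie in $\set{c_1,\dots,c_j}$, which is disjoint from $Z$.
Responsiveness gives $M[j,|Y|]\cup Z\succeq Y\cup Z$, and the left-hand side is
one of the terms in the maximum.
\end{proof}

\begin{example}
Take the labels $\alpha=\set{a_1,a_2}$, $\beta=\set{b_1,b_2,b_3}$ and
$\delta=\set{d_1,d_2}$, where subscripts are ranks. Impose
$\Dominance(\alpha,\beta)$, $\Dominance(\beta,\alpha)$ and
$\Dominance(\beta,\delta)$. With brackets marking the blocks, the candidates can
be listed as
\[
\bigl(a_1\;b_1\;(d_1)\bigr)\quad\bigl(a_2\;b_2\;(d_2)\bigr)\quad\bigl(b_3\bigr).
\]
For $t=1,2$ a path elects $\emptyset$, $\set{a_t,b_t}$ or $\set{a_t,b_t,d_t}$. It
must jump over $b_3$, who is barred because $\alpha$ has only two members. Adding
$\Interval(1,2,\delta)$ would make $d_1$ obligatory, which removes the two jumps
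that pass over $d_1$.

Without that last constraint $\set{a_2,b_2}$ is aligned, although it overlooks
$a_1$ and $b_1$. Tolerating such committees is what keeps the proof short. Had we
insisted that each label be taken from the top, $d_2$ would require both $d_1$ and
$b_2$, neither of whom requires the other, and the requirements would no longer be
tree-like.
\end{example}

\section{Conclusion}

We have reproved Ianovski's theorem that a best committee can be found in
polynomial time for disjoint labels, tree-like dominance constraints, and a
responsive order computable in polynomial time. Once the constraints are imposed
rank by rank, a single pass over the candidates finds the optimum.

The shape of the dominance graph was used only to show that blocks are nested or
disjoint. Step~1 and the equivalence $(*)$ hold for any dominance constraints on
disjoint labels, and turn them into precedence constraints between candidates of
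equal rank. This may be a useful starting point for deciding which other dominance
graphs are tractable.

\end{document}
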